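# The Space Complexity of Approximate k-Anonymity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the k-Anonymity problem, we suppress as few entries of a table as possible so that every row becomes identical to at least $k-1$ others. The $O(k)$-approximation of Aggarwal et al. (2005) uses only the distances between rows, and it can be run on a summary with polylogarithmically many bits per row. We determine how large a summary *of any kind* must be to do better.

Suppose that a summary yields a $\rho$-approximate solution after rows are deleted, or after attributes are added. For large $k$ and $\rho$ at most a small constant times $k$, we show that it needs $\Omega(nk/\rho)$ bits, even on binary tables, once the number $n$ of rows exceeds a quasi-polynomial in $k$. For every fixed $\varepsilon>0$, polynomially many rows suffice if $k$ is replaced by $k^{1-\varepsilon}$ in the bound and in the range of $\rho$. For $\rho\ge2$ and tables with $m$ columns, we give a summary of $O(n(1+k/\rho)\log^2(nm))$ bits, whose decoder takes exponential time in general.

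The same bounds hold for one pass over a stream of updates to entries. If every row is summarized by the same random function, the bound of $\Omega(k/\rho)$ bits per row holds already for a static table with $k^4$ rows. The lower bounds are unconditional and apply to randomized algorithms.

**Keywords:** k-Anonymity, Lower Bounds, Sketching, Data Streams

## 1. Introduction

Tables of personal records seldom stay fixed between collection and release. People withdraw their consent, entries are corrected, and attributes held by one institution are joined with those held by another (Jiang and Clifton, 2006). Whoever plans the release must then decide again which records to make indistinguishable. We ask how much must be known about the table to make this decision well.

We work with k-anonymity by suppression. The rows are divided into clusters of at least $k$, and within each cluster every attribute on which the rows disagree is hidden. Consider the following table, with $k=2$.

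| Row | Year of birth | Sex | District |
|---|---|---|---|
| 1 | 1961 | F | East |
| 2 | 1961 | F | North |
| 3 | 1961 | M | North |
| 4 | 1984 | M | North |
| 5 | 1984 | M | South |
| 6 | 1984 | F | South |

The clusters $\{1,2\},\{3,4\},\{5,6\}$ hide six entries, which is optimal. If rows 1 and 6 are withdrawn, the best clusters are $\{2,3\}$ and $\{4,5\}$, and neither occurs in the old solution. Remembering an optimal solution is therefore not enough.

Aggarwal, Feder, Kenthapadi, Motwani, Panigrahy, Thomas, and Zhu (2005) represent a table by a complete graph whose edge weights are the distances between rows. This representation copes well with change: deleting a row deletes a vertex, and a new attribute adds to the weights. They obtain an $O(k)$-approximation from the graph, and show that the graph can leave the optimal cost undetermined by a factor of $k/4$. They close by asking for hardness results that do not assume this representation, and for a treatment of changing databases.

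Their example leaves open whether the factor $k$ comes from a poor choice of what to remember. Approximate distances take only polylogarithmically many bits per row, and some other summary of similar size might give a far better ratio. We show that none does, and we find the tradeoff between size and ratio up to logarithmic factors.

## 2. Model and Results

A table $T$ has rows $\mathbf x_1,\dots,\mathbf x_n\in\Sigma^m$. For a nonempty set $S\subseteq[n]$ of rows, let $d(S)$ be the number of columns that are not constant on $S$. A *$k$-partition* of $Q\subseteq[n]$ divides $Q$ into *clusters* of size at least $k$, and its cost is $\sum_S|S|\,d(S)$. The minimum cost is $OPT(Q)$. Since $d$ is monotone, large clusters can be split into clusters of size between $k$ and $2k-1$ without increasing the cost, and without looking at the table. We assume $k\ge2$, and $\log$ has base 2.

**Definition 1 (Representation)** *A representation of size $B$ consists of an encoder, which maps a table to a string of $B$ bits, and a decoder, which sees this string but not the table. The two share a random string, which is not counted in the size. Their running time is unrestricted.*

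We consider two tasks for the decoder.

> **k-Anonymity after Deletion:** *Given the encoding of $T$ and the set $Q\subseteq[n]$ of surviving rows, with $|Q|\ge k$, output a $k$-partition of $Q$.*

> **k-Anonymity after Extension:** *Given the encoding of $T$ and the contents of some further columns, output a $k$-partition of the rows of the extended table.*

A representation is *$\rho$-approximate* for a task if, on every fixed input, its output costs at most $\rho$ times the optimum with probability at least $2/3$. A *row sketch* with $b$ bits is a representation that applies one random function $\Sigma^m\to\{0,1\}^b$ to every row.

Our main result is that, for large $k$ and $\rho$ at most a small constant times $k$, both tasks require $\Omega(nk/\rho)$ bits when $n\ge 2^{C\log^3k\log\log k}$, where $C$ is an absolute constant. With $n$ polynomial in $k$, the same holds with $k^{1-\varepsilon}$ in place of $k$, for any fixed $\varepsilon>0$. In the other direction, a row sketch with $O((1+k/\rho)\log^2(nm))$ bits is $\rho$-approximate for both tasks, for every $\rho\ge2$ and every alphabet.

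In particular, with polylogarithmically many bits per row, the best ratio is $k$ up to polylogarithmic factors. The algorithm of Aggarwal et al. attains it in polynomial time.

The earlier lower bounds for k-Anonymity that we know of concern either running time or the graph representation. The problem is NP-hard (Meyerson and Williams, 2004; Aggarwal et al., 2005) and APX-hard (Bonizzoni, Della Vedova, and Dondi, 2007). A ratio of $O(\log k)$ is achieved by algorithms that are not polynomial for unrestricted $k$ (Park and Shim, 2007; Gionis and Tassa, 2009). Chakaravarthy, Pandit, and Sabharwal (2010) ask whether $O(k)$ can be beaten in polynomial time. Our bounds concern information and do not decide that question. They are also incomparable with the $k/4$ example, which concerns the optimal value but allows all $\binom n2$ exact distances.

The closest work in technique is on graph streams. Goel, Kapralov, and Khanna (2012) prove one-way communication lower bounds by storing information in many induced matchings and revealing only later which one matters. Their graphs, like those of Fischer et al. (2002), are built from nearly orthogonal directions. Kapralov, Krauthgamer, Tardos, and Yoshida (2021) use such graphs to bound the size of $(1+\varepsilon)$-approximate sketches of hypergraph cuts, and on a binary table $d$ is a closely related function. See also Chierichetti et al. (2026) on sketching coverage functions.

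Assadi, Bernstein, Langley, Lau, and Wang (2025) introduce *matching-contractors*. These are bipartite graphs made of matchings, in which the left ends of each matching have few neighbors through the remaining edges. They construct such graphs with $n^{1+\Omega(\varepsilon^2)}$ edges and contraction $n^{1/4-O(\varepsilon)}$, and derive lower bounds for load balancing. Hoppenworth, Mahabadi, and Tarnawski (2026) give further constructions.

Our Lemma 3 is a probabilistic form of a matching-contractor, and our entropy argument follows the pattern of this line of work. Two further ingredients give the tight tradeoff:

- The remaining neighborhood of an entire matching is comparable in size to the neighborhood of a *single* row.
- Any cheap partition reveals a constant number of hidden bits per row.

Section 3 proves the lower bound, and Section 4 gives the sketch. Section 5 treats data streams and static tables. Section 6 lists open questions.

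## 3. Lower Bound for General Representations

**Theorem 2** *There are absolute constants $c,C>0$ for which the following holds. Let*
$$k\ge C,\qquad \frac1{\log k}\le\varepsilon\le\frac12,\qquad 1\le\rho\le ck^{1-\varepsilon},\qquad n\ge k^{C\varepsilon^{-2}\log(1/\varepsilon)}.$$
*A representation of binary tables with $n$ rows and $k^3$ columns has size at least $c\,nk^{1-\varepsilon}/\rho$ if it is $\rho$-approximate for either of these tasks:*

1. *k-Anonymity after Deletion, even when exactly $k^4$ rows survive;*
2. *k-Anonymity after Extension by $k\lceil\log n\rceil$ binary columns.*

Taking $\varepsilon=1/\log k$ gives $k^{1-\varepsilon}=k/2$, and hence the bound $\Omega(nk/\rho)$.

**Idea of the Construction.** The columns are the vertices of a locally sparse graph. Each row selects a set $X$ of roughly $\ell$ edges and has a 1 at one random end of each. It thus carries about $\ell$ random bits.

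After the table has been encoded, we divide the rows into groups. Within a group, each row has one *special* edge, and all its other edges lie in a small set $U$ common to the group. Hiding the ends of the edges in $U$ is cheap. Hiding the remaining ones is cheap only if rows are clustered according to the chosen ends of their special edges.

The encoder cannot tell which edge of a row will be special. It must therefore keep a constant fraction of all the bits.

Throughout this section $k$ is sufficiently large, and
$$M=k^4,\qquad \ell=\frac{k^{1-\varepsilon}}{2880\,\rho},\qquad u=\ell k^{\varepsilon}=\frac{k}{2880\,\rho}.$$
We take $c=2^{-19}$, so that $1\le\ell\le u\le k$.

### 3.1 Covering All but One Element of a Random Set

We need a set $U$ that covers $X$ apart from one element, gives no information about that element, and has a short description. The short description ensures that many rows share the same $U$. These requirements resemble those on the puncturable pseudorandom sets of Corrigan-Gibbs and Kogan (2020), but here they must hold without computational assumptions.

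**Lemma 3** *There is a distribution on triples $(X,e,U)$, with $X,U\subseteq[M]$ and $e\in X$, such that:*

- *(a) given $X$, the element $e$ is uniform on $X$;*
- *(b) $\Pr[\,|X|<\ell/8\,]\le1/8$;*
- *(c) $e$ is uniform on $[M]$ and independent of $U$;*
- *(d) $X\setminus\{e\}\subseteq U$ with probability at least $1-1/M$;*
- *(e) $\mathbb E|U|\le u$;*
- *(f) $U$ takes at most $N=k^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ values.*

**Proof** Put
$$\mu=\varepsilon/144,\qquad D=\lceil4\mu^{-2}\ln M\rceil,\qquad \tau=3\sqrt{\ln M},\qquad \eta=\tau\mu.$$
Fix unit vectors $w_1,\dots,w_M\in\mathbb R^D$ with $|\langle w_f,w_{f'}\rangle|\le\mu$ for $f\ne f'$. They exist because, by Hoeffding's inequality, two random vectors in $\{\pm D^{-1/2}\}^D$ violate this bound with probability at most $2\exp(-\mu^2D/2)\le2M^{-2}$. Also fix an $\eta$-net of the ball of radius $2\sqrt D$ with at most $(1+4\sqrt D/\eta)^D$ points.

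Let $\Psi(t)$ be the probability that a standard normal variable is at least $t$. Define $a$ by $\Psi(a)=\ell/M$. Since $1/M\le\ell/M\le1/2$ and $\Psi(t)\le\exp(-t^2/2)$ for $t\geq0$, we have $0\le a\le\sqrt{2\ln M}$. In particular, $a+1\le\tau$.

Draw independently a uniform $e\in[M]$, a standard Gaussian vector $v\in\mathbb R^D$, and a standard normal variable $Y$ conditioned on $Y\ge a$. Replace the component of $v$ along $w_e$ by $Y$, and let $X$ record the large inner products:
$$x=v+(Y-\langle v,w_e\rangle)\,w_e,\qquad X=X(x)=\{f:\langle x,w_f\rangle\ge a\}.$$
Then $e\in X$. If $\|v\|\le2\sqrt D$, let $v'$ be the net point nearest to $v$, and set
$$U=\{f:\langle v',w_f\rangle\ge a-3\eta\}.$$
Otherwise set $U=\emptyset$.

*Properties (a) and (b).* Given $e$, the vector $x$ is a standard Gaussian conditioned on the event $e\in X(x)$, which has probability $\ell/M$. For $X_0\subseteq[M]$, let $\gamma(X_0)$ be the standard Gaussian measure of $\{x:X(x)=X_0\}$. For every $f\in X_0$,
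$$\Pr[X=X_0,\ e=f]=\frac1M\cdot\frac{\gamma(X_0)}{\ell/M}=\frac{\gamma(X_0)}{\ell}.$$
This does not depend on $f$, which proves (a). It also gives $\Pr[X=X_0]=\gamma(X_0)|X_0|/\ell$. Summing over the sets with $|X_0|<\ell/8$ proves (b).

*Property (c).* The set $U$ is a function of $v$, which is independent of $e$.

*Property (d).* The events $Y>\tau$, $|\langle v,w_e\rangle|>\tau$ and $\|v\|>2\sqrt D$ have probabilities at most $M^{-7/2}$, $2M^{-9/2}$ and $\exp(-D/2)\le M^{-2}$, respectively. These sum to at most $1/M$. If none of the events occurs, then every $f\in X\setminus\{e\}$ satisfies
$$\langle v',w_f\rangle\ge\langle v,w_f\rangle-\eta\ge\langle x,w_f\rangle-2\tau\mu-\eta\ge a-3\eta.$$

*Property (e).* If $f\in U$, then $\langle v,w_f\rangle\ge a-4\eta$. The normal hazard rate $-\Psi'(t)/\Psi(t)$ is increasing, and it is at most $t+1$ for $t\ge0$. Therefore
$$\mathbb E|U|\le M\,\Psi(a-4\eta)\le\ell\exp(4\eta(a+1))\le\ell\exp(4\tau^2\mu)=\ell k^{144\mu}=u.$$

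*Property (f).* We have $\sqrt D/\eta\le\mu^{-2}$, so $U$ takes at most $1+(1+4\mu^{-2})^D$ values. ■

### 3.2 Partitions that Reveal an Orientation

We next choose the graph on the columns. Its edges are indexed by $[M]$, and edge $f$ has two ends, $f(0)$ and $f(1)$. Loops and parallel edges are allowed.

**Lemma 4** *There is a graph $G$ with $k^3$ vertices and $M$ edges in which every set $W$ of at most $2k$ vertices contains both ends of at most $4|W|$ edges.*

**Proof** Choose all $2M$ ends independently and uniformly. Let $1\le t\le2k$. Using $\binom pq\le(3p/q)^q$, the probability that some $t$ vertices contain both ends of $4t$ edges is at most
$$\binom{k^3}{t}\binom{k^4}{4t}\left(\frac t{k^3}\right)^{8t}\le\left(\frac{3^5}{4^4}\cdot\frac{t^3}{k^5}\right)^t\le\left(\frac8{k^2}\right)^t.$$
The sum over $t$ is less than 1. ■

Fix such a graph. An *orientation* is a vector $z\in\{0,1\}^M$, and the *head* of edge $f$ is then $f(z_f)$. For a set $S$ of edges, let $h_z(S)$ be the number of distinct heads of its edges. For a partition $P$ of the edges, put
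$$\Phi(P,z)=\sum_{S\in P}h_z(S).$$
We say that $P$ *fits* $z$ if $\Phi(P,z)\le M/32$.

**Lemma 5** *A partition of the edges into parts of size at most $2k$ fits at most $2^{M/2}$ orientations.*

**Proof** Suppose that $P$ fits $z$, and let $W_S$ be the set of heads of the part $S$. For each part $S$ and each vertex of $W_S$, record one pair $(f,z_f)$ such that $f\in S$ has that vertex as its head. The record is a subset of $[M]\times\{0,1\}$ of size at most $M/32$, and it determines all the sets $W_S$. The binary entropy of $1/64$ is less than $1/8$, so there are at most $2^{M/4}$ records.

Every edge $f\in S$ has an end in $W_S$. If only one of its ends lies there, the record determines $z_f$. By Lemma 4, at most $\sum_S4|W_S|\le M/8$ edges remain. Hence $P$ fits at most $2^{M/4+M/8}$ orientations. ■

### 3.3 The Hard Tables

**Construction of the Table.** Draw $n$ independent triples $(X_i,e_i,U_i)$ from Lemma 3. Independently, draw fair bits $A_{i,f}$ for $i\in[n]$ and $f\in[M]$. The columns of $T$ are the vertices of $G$, and row $i$ has its ones exactly in the columns
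$$\{f(A_{i,f}):f\in X_i\}.$$
Write $\mathbf X=(X_i)_{i\le n}$ and $J=(e_i,U_i)_{i\le n}$. The table is a function of $\mathbf X$ and $A$. Call row $i$ *proper* if $X_i\setminus\{e_i\}\subseteq U_i$.

**Construction of the Groups.** A *group* is a set of $M$ rows that have the same $U_i$ and whose special edges $e_i$ are all different. Let $n_{U,f}$ be the number of rows with $(U_i,e_i)=(U,f)$. For each value $U$, form $\min_fn_{U,f}$ disjoint groups. If fewer than $M$ rows are left over in total, dissolve one group. Make all these choices by a fixed rule that depends only on $J$.

Denote the groups by $Q_1,\dots,Q_g$, and the set of leftover rows by $Q_0$. Thus $|Q_0|\ge M$. For $j\ge1$, identify the rows of $Q_j$ with the edges of $G$ through $i\mapsto e_i$. The bits $A_{i,e_i}$ for $i\in Q_j$ then form an orientation $z^j$.

For $0\le j\le g$, let $\beta_j$ be $OPT(Q_j)$ plus the total number of ones in the rows of $Q_j$. We choose $C$ large enough that $n\ge NM^4$.

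**Lemma 6** *We have $\mathbb E|Q_0|\le2n/M$ and $\mathbb E\sum_{j=0}^g\beta_j\le9nu$.*

**Proof** Let $p_U$ be the probability of the value $U$. By Lemma 3(c), each $n_{U,f}$ is binomial with mean $np_U/M$. Thus
$$\mathbb E\max_f\left|n_{U,f}-\frac{np_U}M\right|\le\Big(\sum_f\operatorname{Var}n_{U,f}\Big)^{1/2}\le\sqrt{np_U}.$$
Summing over $U$ and applying the Cauchy–Schwarz inequality gives
$$\mathbb E|Q_0|\le M\sqrt{nN}+M\le2n/M.$$
Suppressing all entries of these rows shows that $\mathbb E\,OPT(Q_0)\le k^3\cdot2n/M\le n$.

Now consider a group $Q_j$ with common set $U$. Sort its rows by their heads under $z^j$, and cut the sorted list into $k^3$ clusters of size $k$. There are at most $k^3$ distinct heads, so $\sum_Sh_{z^j}(S)\le2k^3$.

If all rows of a cluster $S$ are proper, their ones lie at the heads of $S$ or at ends of edges in $U$. In this case $d(S)\le h_{z^j}(S)+2|U|$. Any other cluster costs at most $k\cdot k^3=M$. Hence
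$$OPT(Q_j)\le2M+2\sum_{i\in Q_j}|U_i|+M\cdot\#\{\text{improper rows of }Q_j\}.$$
By Lemma 3(d) and (e), the sum of these bounds over the groups has expectation at most $2n+2nu+n$.

Finally, row $i$ has at most $|X_i|$ ones, and $\mathbb E|X_i|\le1+u+M\cdot(1/M)=u+2$. Adding the three contributions gives $\mathbb E\sum_j\beta_j\le(3u+6)n\le9nu$. ■

### 3.4 Counting the Information

Consider a representation of size $B$ that is $\rho$-approximate for one of the two tasks in Theorem 2. Let $\Pi$ be its encoding of $T$.

**Lemma 7** *From $\Pi$, $J$ and the shared random string, one can compute a partition $P_j$ of each group $Q_j$ into parts of size at most $2k$, such that the expected number of groups for which $P_j$ fits $z^j$ is at least $n/(2M)$.*

**Proof** Let $o_i$ be the number of ones in row $i$. Let $S$ be a subset of a group $Q_j$, and let $i\in S$. The column of each head of $S$ has a 1 in some row of $S$, so it is nonconstant on $S$ unless row $i$ also has a 1 there. Hence $h_{z^j}(S)\le d(S)+o_i$. When $|S|\ge k$, summing over $i\in S$ gives
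$$k\,h_{z^j}(S)\le|S|\,d(S)+\sum_{i\in S}o_i.\tag{1}$$

Below, we replace any invalid output of the decoder by an arbitrary $k$-partition, and we split all clusters to size at most $2k-1$. The pair $(T,J)$ is independent of the shared random string. Given this pair, each call to the decoder therefore succeeds with probability at least $2/3$.

*Deletion.* Run the decoder on each $Q_j$, and let $P_j$ be the result. If the call succeeds, (1) gives $k\,\Phi(P_j,z^j)\le\rho\beta_j$. So among the successful calls, at most $32\rho\sum_j\beta_j/(kM)$ give a partition that does not fit.

*Extension.* For $0\le j\le g$, append to every row of $Q_j$ the $\lceil\log n\rceil$-bit binary expansion of $j$, with each bit repeated $k$ times. These columns depend only on $J$. The extended table has optimum at most $\sum_{j\ge0}OPT(Q_j)$.

Run the decoder once. Let $P_j$ consist of the output clusters contained in $Q_j$, together with a singleton for every other row of $Q_j$. Each singleton adds 1 to $\Phi(P_j,z^j)$. Its row lies in an output cluster that meets two of the sets $Q_0,\dots,Q_g$, so at least $k$ entries of that row are suppressed. If the call succeeds, this and (1) give
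$$k\sum_{j\ge1}\Phi(P_j,z^j)\le\rho\sum_{j\ge0}\beta_j.$$
Again, at most $32\rho\sum_j\beta_j/(kM)$ of the partitions do not fit.

In both cases, Lemma 6 shows that the expected number of fitting partitions is at least
$$\frac23\,\mathbb Eg-\frac{288\,\rho nu}{kM}\ \ge\ \left(\frac23\Big(1-\frac2M\Big)-\frac1{10}\right)\frac nM\ \ge\ \frac n{2M}.\qquad■$$

By averaging, fix the shared random string so that the conclusion of Lemma 7 still holds. Let $Z=(A_{i,e_i})_{i\le n}$ be the vector of special bits, and let $H$ denote Shannon entropy.

**Lemma 8** $H(Z\mid\Pi,\mathbf X,J)\ge\frac78n-8B/\ell$.

**Proof** Condition on a value of $\mathbf X$. Then $\Pi$ is a function of $A$, and $(A,\Pi)$ is independent of $J$. Order the pairs $(i,f)$ lexicographically, and put
$$\Delta_{i,f}=1-H(A_{i,f}\mid\Pi,\text{ all earlier bits of }A).$$
These numbers lie in $[0,1]$. By the chain rule, their sum is $H(A)-H(A\mid\Pi)\le B$.

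Conditioning on fewer bits cannot decrease entropy. So for every fixed value of $J$, the chain rule also gives
$$H(Z\mid\Pi)\ge\sum_i(1-\Delta_{i,e_i}).$$

Now average over $J$. By Lemma 3(a), $e_i$ is uniform on $X_i$. The rows with $|X_i|\ge\ell/8$ thus contribute at most $8B/\ell$ in total to $\mathbb E\sum_i\Delta_{i,e_i}$. Every other row contributes at most 1. On averaging over $\mathbf X$, Lemma 3(b) bounds the expected number of these other rows by $n/8$. ■

**Proof of Theorem 2** Condition on a value of $(\Pi,\mathbf X,J)$. This fixes the groups and the partitions $P_j$. Let $q_j$ be the conditional probability that $P_j$ fits $z^j$. Revealing first whether it fits, and applying Lemma 5, shows that the conditional entropy of $z^j$ is at most
$$1+q_jM/2+(1-q_j)M.$$
Each row of $Q_0$ adds at most one bit to the entropy of $Z$. Summing, averaging, and using Lemma 7, we obtain
$$H(Z\mid\Pi,\mathbf X,J)\le n+\frac nM-\frac M2\cdot\frac n{2M}\le\frac{13}{16}\,n.$$
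Together with Lemma 8, this gives $B\ge n\ell/128\ge c\,nk^{1-\varepsilon}/\rho$. ■

## 4. A Nearly Matching Sketch

In this section the alphabet is arbitrary. We first estimate $d$ on all sets of at most $s$ rows, adapting the test for Hamming distance of Kushilevitz, Ostrovsky, and Rabani (2000). We then judge each cluster by its most expensive subset of that size.

### 4.1 Estimating the Cost of Small Sets

**Algorithm SKETCH**

1. For each level $j=1,\dots,\lceil\log m\rceil+1$, create $t$ independent counters.
2. For a counter at level $j$, choose a set $I$ of columns by including each column independently with probability $2^{-j}$. Also choose independent uniform residues $r(\alpha,\sigma)\in\mathbb Z_{64}$ for all columns $\alpha$ and symbols $\sigma$.
3. For each row $\mathbf x$ and each counter, store $\sum_{\alpha\in I}r(\alpha,\mathbf x[\alpha])\bmod64$.

**Lemma 9** *Let $s\ge2$. For some $t=O(s\log(nm))$, the sketch determines numbers $\hat d(S)$ such that, with probability at least $2/3$,*
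$$d(S)\le\hat d(S)\le2\,d(S)$$
*holds for all nonempty sets $S$ of at most $s$ rows.*

**Proof** If $I$ avoids the $d(S)$ nonconstant columns, the counter has the same value on all rows of $S$. Otherwise two rows of $S$ differ in a column of $I$, and the difference of their values is uniform in $\mathbb Z_{64}$. So a counter at level $j$ is constant on $S$ with a probability within $1/64$ of $(1-2^{-j})^{d(S)}$.

Let $\phi_j(S)$ be the fraction of counters at level $j$ that are constant on $S$. Call an integer $q\in[0,m]$ *consistent* with $S$ if
$$|\phi_j(S)-(1-2^{-j})^q|\le1/32\quad\text{for all }j.$$
Let $\hat d(S)$ be the largest consistent integer, or $m$ if there is none. Apply Hoeffding's inequality and a union bound over the levels and the at most $n^s$ sets. With probability at least $2/3$, the value $d(S)$ is consistent with $S$ for every $S$.

It remains to show that $q$ and $q'$ cannot both be consistent when $q'>2q$. Take $j=\lceil\log q'\rceil+1$, so that $1/4<2^{-j}q'\le1/2$, and put $y=(1-2^{-j})^{q'/2}$. Then $1/2\le y^2\le\exp(-1/4)$, so $0.70\le y\le0.89$. Hence
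$$(1-2^{-j})^q-(1-2^{-j})^{q'}\ge y-y^2>1/16.$$
The two terms on the left cannot both be within $1/32$ of $\phi_j(S)$. ■

### 4.2 Choosing the Clusters

**Theorem 10** *For every $\rho\ge2$, there is a row sketch with $O((1+k/\rho)\log^2(nm))$ bits that is $\rho$-approximate for k-Anonymity after Deletion and after Extension. For the latter task, $m$ includes the new columns.*

**Proof** Apply Lemma 9 with $s=1+\lceil4(k-1)/\rho\rceil$, and suppose that its conclusion holds. For a set $S$ with $k\le|S|\le2k-1$, define
$$F(S)=\max\{\hat d(S'):\emptyset\ne S'\subseteq S,\ |S'|\le s\}.$$
We claim that
$$\frac2\rho\,d(S)\le F(S)\le2\,d(S).\tag{2}$$

The upper bound follows from the monotonicity of $d$. The lower bound is immediate if $|S|\le s$. Otherwise, fix a row of $S$, and form $S'$ by adding $s-1$ other rows of $S$ at random. In every column that is nonconstant on $S$, some row differs from the fixed one. That row belongs to $S'$ with probability at least $(s-1)/(2k-2)\ge2/\rho$. Hence $\mathbb E\,d(S')\ge(2/\rho)\,d(S)$, which proves (2).

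Given $Q$, the decoder minimizes $\sum_S|S|F(S)$ over all partitions of $Q$ into clusters of size between $k$ and $2k-1$. By (2), the result costs at most $\rho\cdot OPT(Q)$.

For an extension, the encoder computes each counter over the columns that it holds, and the decoder adds the terms for the new columns. The result is the sketch of the extended table, which is decoded with $Q=[n]$. ■

This decoder uses exhaustive search. At the smallest sketch size, it can be replaced by the algorithm of Aggarwal et al. (2005).

**Observation 11** *A row sketch with $O(\log^2(nm))$ bits gives ratio $2\max\{2k-1,3k-5\}$ for both tasks, with a polynomial-time decoder.*

To see this, recall that their algorithm (Section 4 of their paper) builds a forest in which each row pays for at most one edge, leading to one of its $k-1$ nearest neighbors. Without consulting the weights again, it derives a $k$-partition whose cost is at most $\max\{2k-1,3k-5\}$ times the total Hamming length of the forest.

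Run it with the estimates of Lemma 9 for $s=2$. The edge paid for by a row then has true length at most twice the distance from that row to its $(k-1)$st nearest neighbor. Every $k$-partition suppresses at least that distance's worth of entries in the row. So the forest has length at most twice the optimum.

## 5. Data Streams and Static Tables

**Streams of Updates.** Suppose that a binary table starts with all entries zero, and each update names an entry together with its old and new values. A one-pass algorithm must output a $k$-partition of the final table, succeeding with probability at least $2/3$. It has free access to a random string, and its *space* is the number of bits it keeps between updates.

**Corollary 12** *Under the hypotheses of Theorem 2, a one-pass $\rho$-approximation for binary tables with $n$ rows and $m=k^3+k\lceil\log n\rceil$ columns needs space at least $c\,nk^{1-\varepsilon}/\rho$. This holds even if the updates arrive column by column and no entry changes twice. For all $n\ge k$, all $m$ and all $\rho\ge2$, space $O(n(1+k/\rho)\log^2(nm))$ suffices.*

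**Proof** The state of the algorithm after the first $k^3$ columns is an encoding for k-Anonymity after Extension, so Theorem 2 applies. For the upper bound, an update changes at most one term in each counter of one row. The sketch of Theorem 10 can therefore be maintained. ■

**Row Sketches of a Static Table.** For row sketches, the lower bound needs neither changes to the table nor a superpolynomial number of rows.

**Corollary 13** *Let $k\ge C$ and $1\le\rho\le ck/2$. Suppose that a row sketch with $b$ bits yields, for every binary table with $k^4$ rows and $k^3$ columns, a $\rho$-approximate $k$-partition of the whole table with probability at least $2/3$. Then $b\ge ck/(2\rho)$. For $\rho\geq2$ in this range, $b=O((k/\rho)\log^2k)$ suffices.*

**Proof** Take $\varepsilon=1/\log k$ and any $n$ allowed by Theorem 2. Apply the sketch to each row of an $n$-row table. When $k^4$ rows survive, pass their sketches to the given decoder. This is a $\rho$-approximate representation of size $nb$ for the first task of Theorem 2, so $nb\ge cnk/(2\rho)$. The upper bound is Theorem 10. ■

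On these tables, $O(\log^2k)$ bits per row preserve every distance within a factor of 2. Preserving enough for a constant-factor approximation of k-Anonymity takes $\Omega(k)$ bits per row.

## 6. Conclusion and further research directions

For large $k$, sufficiently many rows and $2\le\rho\le ck/2$, a summary that supports $\rho$-approximate k-Anonymity after deletions or extensions needs $k/\rho$ bits per row, up to a factor of $O(\log^2(nm))$. Thus no summary with polylogarithmically many bits per row improves on the ratio of the graph-based algorithm by more than polylogarithmic factors.

For general representations, our bound loses a factor $k^\varepsilon$ when $n$ is polynomial in $k$. It would be useful to know the true tradeoff when $n$ is a small power of $k$, and to close the logarithmic gap.

Our streaming bound uses a single pass in which the entries of a row arrive at different times. We do not know whether it holds for several passes, or for streams in which each row arrives whole and is never changed or deleted.
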